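# Minimax Generalization Error of Compressed Neighbor Estimators at Every Projection Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The compressed *k-nearest neighbor* (KNN) estimator keeps $d$ random projections of each training point. Its known guarantees require $d$ to be at least the intrinsic dimension $m$ of the data. We determine the best error achievable from $d$ linear measurements per point, for every $d\ge1$, over all estimators and all adaptive ways of choosing the measurements. At a query point, drawing an independent Gaussian matrix for each sample is exactly minimax. For every distribution of the distance to the query, we give an explicit formula for the minimax risk. It is sharp up to constants for doubling distributions and up to a logarithmic factor in general. For regression and classification, compression replaces $m$ by $m+(m-d)_+$ in the exponent, whatever the ambient dimension. In particular, one number per sample gives universal consistency, whereas a shared matrix with $d<m$ admits no consistent estimator.

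## 1 Introduction

The KNN estimator stores its whole training set, which is expensive when the points lie in $\mathbb R^p$ with $p$ large. A standard remedy keeps only $d\ll p$ random projections of each point. Zhang and Li (2023) showed that this costs little once $d$ is large enough to preserve all distances. We answer the underlying question: how much accuracy *must* be lost for a given $d$, and which method loses no more?

### 1.1 Random Projections

Most analyses apply one matrix to all points and show that it preserves distances (Johnson and Lindenstrauss, 1984) or nearest neighbors (Indyk and Naor, 2007). Intrinsic dimension is a barrier for this approach. A generic projection is almost surely injective when $d$ exceeds the Hausdorff dimension of the distribution, and fails to be when $d$ is smaller (Barański et al., 2023).

Another line of work uses a different matrix for each sample. Azizyan et al. (2018) estimate a covariance matrix in this way, even with $d=1$, at an effective sample size of $nd^2/p^2$. They also show that a shared matrix is inconsistent for that task. Bora et al. (2018) and Tachella et al. (2023) study identifiability of distributions and supports from several matrices.

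The closest rates come from tomography and random coefficient models (Korostelev and Tsybakov, 1993; Hoderlein et al., 2010). There a smooth density on $\mathbb R^p$ is recovered from one-dimensional projections, with effective dimension $2p-1$. Our exponent agrees with theirs when $d=1$ and $m=p$. We need no density, the support is unknown, and our bounds do not involve $p$.

### 1.2 KNN: Literature Review

KNN is universally consistent in $\mathbb R^p$ (Stone, 1977). For $\alpha$-Hölder regression functions its error is of order $n^{-\alpha/(2\alpha+m)}$, up to logarithms, where $m$ is the local intrinsic dimension (Kpotufe, 2011). More generally, pointwise rates are governed by the mass of small balls around the query (Gaïffas, 2005; Chaudhuri and Dasgupta, 2014). Margin conditions give faster classification rates (Audibert and Tsybakov, 2007).

### 1.3 KNN+Random Projections

Kabán (2015) and Li and Li (2019) analyzed the compressed rule with $k=1$. Reeve and Brown (2017) obtained minimax classification rates on manifolds, with $d$ of order $m\log m$ plus geometric terms. Zhang and Li (2023) treated general $k$ and general supports by showing that ranked distances are preserved. All of these results make the projection bi-Lipschitz on the support. They do not cover $d<m$, and they give no lower bound that depends on $d$.

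### 1.4 Summary of Contributions

- **An exactly optimal compression scheme.** Independent Gaussian matrices minimize the pointwise minimax risk among all adaptive linear schemes (Theorem 1).
- **The minimax risk for every distance distribution.** The number $k$ in the usual KNN bound is replaced by an explicit discounted count of neighbors (Theorem 2). A rule with no tuning parameters attains this risk within a logarithmic factor, and it is universally consistent even for $d=1$ (Theorem 3).
- **Sharp global rates.** For regression and for classification under a margin condition, the effective dimension is $2m-d$ when $d<m$ and $m$ when $d>m$ (Theorems 4–6). Thus $m+1$ measurements preserve the rate for every $\alpha\in(0,1]$ and every margin exponent.

## 2 Problem Setting

**Notations.** The norm $\|\cdot\|$ is Euclidean and $\mathbb B(x,t)$ is a closed ball. Constants in $\lesssim,\gtrsim,\asymp$ may depend on $d$ and on the parameters of the assumptions in force. They never depend on $n$ or $p$.

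Let $(X,Y)\in\mathbb R^p\times[-1,1]$. Write $\mu$ for the law of $X$, $\mathcal X$ for its support, and $f(x)=\mathbb E[Y\mid X=x]\in[-1,1]$. We process $n\ge2$ independent copies $(X_i,Y_i)$ in two stages.

- **Stage I.** A *scheme* chooses $A_i\in\mathbb R^{d\times p}$ and keeps the record $(A_i,A_iX_i,Y_i)$. The matrix $A_i$ may depend on the earlier records, on $Y_i$, and on a random seed. A *shared scheme* uses one matrix, independent of the data, for all $i$. The *Gaussian scheme* uses independent matrices with i.i.d. $\mathsf N(0,1)$ entries.
- **Stage II.** An *estimator* is any randomized function of the records, the seed and the query $x$.

Our estimators weight the samples by their projected distances to the query. Let $\nu$ be uniform on the shell $\{1\le\|\xi\|\le2\}\subset\mathbb R^d$, and put
$$K(z)=\int\cos\langle\xi,z\rangle\,\nu(d\xi),\qquad W_t=K\big(A(X-x)/t\big).$$
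The kernel is radial and $|K|\le1$. For $d=1$ it equals $(\sin2z-\sin z)/z$.

For a weight $W$ that is a function of $A(X-x)$, let $W^{(i)}$ be its value on the $i$th record. Define
$$\widehat f[W]=\operatorname{clip}_{[-1,1]}\left(\frac{\sum_iW^{(i)}Y_i}{\sum_iW^{(i)}}\right),\qquad \widehat f_t(x)=\widehat f[W_t],\tag{1}$$
with value $0$ when the denominator is not positive.

**Assumption 1 (at $x$).** For some $\alpha\in(0,1]$, $|f(y)-f(x)|\le\|y-x\|^\alpha$ for $\mu$-almost every $y$.

**Definition 1 (Distance profile).** Let $\rho=\|X-x\|$ and
$$F(t)=\mathbb P(\rho\le t),\qquad V(t)=\mathbb E\min(1,t/\rho)^d,\qquad J(R)=\int_{[0,R]}\frac{F(t)}{V(t)}\,dF(t),$$
with $V(0)=F(0)$. We write $F_x,V_x$ when the query varies.

Up to a factor depending on $d$, $V(t)$ is the probability that a sample appears within distance $t$ after a Gaussian projection. Thus $F/V$ measures the fraction of apparent neighbors that are real. The quantity $nJ(R)$ counts the neighbors within distance $R$, each discounted by this fraction. Fubini's theorem gives
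$$V(t)=d\int_1^\infty F(ut)\,u^{-d-1}\,du.\tag{2}$$

## 3 Properties of Projected Distances

### 3.1 Technical challenge

Suppose $F(t)\asymp t^m$ and $d<m$. Then $F(t)/V(t)\asymp t^{m-d}\to0$. Almost all apparent neighbors are false, and ranked distances are not preserved.

For the upper bounds, we cancel the false neighbors with signed weights, so that they add variance but almost no bias. For the lower bounds, we show that no choice of matrices avoids this variance.

### 3.2 Main results

The first lemma rests on the identity behind random Fourier features (Rahimi and Recht, 2007).

**Lemma 1.** *Let $A$ have i.i.d. $\mathsf N(0,1)$ entries, and let $s,t>0$. For $u\ne0$ and $v\in\mathbb R^p$, let $v^\perp$ be the component of $v$ orthogonal to $u$. Then:*

*(a) $\mathbb EK(Au/t)=\kappa(\|u\|/t)$, where $\kappa$ is smooth, decreasing, and satisfies $e^{-2a^2}\le\kappa(a)\le e^{-a^2/2}$.*

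*(b) For a constant $c_d\geq 1$,*
$$0\le\mathbb E\big[K(Au/s)K(Av/t)\big]\le c_d\min(1,s/\|u\|)^d\,e^{-\|v^\perp\|^2/(2t^2)}.$$

*Proof.* By symmetry, $K(z)=\int e^{i\langle\xi,z\rangle}\nu(d\xi)$. This gives (a) with $\kappa(a)=\int e^{-a^2\|\xi\|^2/2}\nu(d\xi)$.

Write $v=\lambda u+v^\perp$. Since $Au$ and $Av^\perp$ are independent, the expectation in (b) equals
$$\iint\exp\left(-\frac{\|u\|^2}{2s^2}\Big\|\xi+\frac{\lambda s}t\xi'\Big\|^2-\frac{\|\xi'\|^2\|v^\perp\|^2}{2t^2}\right)\nu(d\xi)\,\nu(d\xi').$$
Use $\|\xi'\|\ge1$ in the second term. The remaining integral over $\xi$ is at most $1$. It is also at most $(2\pi)^{d/2}(s/\|u\|)^d$ times the maximal density of $\nu$. □

Put $G(t)=\mathbb EW_t$ and $f_t=\mathbb E[W_tY]/G(t)$. By (a), $f_t$ is an average of $f(X)$ with the *positive* weights $\kappa(\rho/t)$. Moreover,
$$G(t)\ge e^{-2}F(t),\qquad\mathbb E[W_sW_t]\le c_dV(s).\tag{3}$$
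If $F(0)>0$, set $W_0=1\{A(X-x)=0\}$. Then $f_0=f(x)$, and (3) extends to $s,t\ge0$.

The second lemma limits what a projection reveals about being a neighbor.

**Lemma 2.** *Let $\rho\sim F$, let $U$ be independent and uniform on the unit ball of $\mathbb R^d$, and let $Z=\rho U$. Then*
$$\mathbb E\big[\mathbb P(\rho\le R\mid Z)^2\big]\le2J(R).$$

*Proof.* Let $\rho'$ be a conditionally independent copy of $\rho$ given $Z$, and let $\eta_t(z)=\mathbb P(\rho\le t\mid Z=z)$. By exchangeability, the left side is
$$\mathbb P(\rho\le R,\rho'\le R)\le2\,\mathbb P(\rho'\le\rho\le R)=2\int_{[0,R]}\mathbb E\,\eta_t(tU)\,dF(t).$$
It suffices to show that $\mathbb E\,\eta_t(tU)\le F(t)/V(t)$.

Put $b=V(t)-F(t)$. The claim is trivial if $b=0$, which includes $t=0$. Otherwise, for $0<\|z\|\le t$, Bayes' formula gives
$$\eta_t(z)=\frac{a(z)}{a(z)+b},\qquad a(z)=\int_{[\|z\|,t]}(t/s)^d\,dF(s).$$
Since $\mathbb P(\|tU\|\le s)=(s/t)^d$ for $s\le t$, we have $\mathbb E\,a(tU)\le F(t)$. The map $a\mapsto a/(a+b)$ is increasing and concave, so Jensen's inequality proves the claim. □

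## 4 Analysis of Function Regression

Fix a query $x$ and *any* distribution function $F$ on $[0,\infty)$. Let $\mathcal P(F)$ consist of all laws of $(X,Y)$, each with a version of $f$, that have profile $F$ and satisfy Assumption 1 at $x$. Define
$$\mathcal R_n(F)=\inf_{\text{scheme}}\ \inf_{\widehat f}\ \sup_{\mathcal P(F)}\big(\mathbb E|\widehat f-f(x)|^2\big)^{1/2}.$$
The scheme may be designed with knowledge of $x$ and $F$. The proofs for this section are in Appendix A.

**Theorem 1.** *For every $n$, $F$ and $d\le p$, the Gaussian scheme attains the infimum over schemes in $\mathcal R_n(F)$. Nothing is lost by using only the labels and the projected distances*
$$T_i=\big\|(A_iA_i^\top)^{-1/2}A_i(X_i-x)\big\|.$$

Our main theorem evaluates this risk.

**Theorem 2.** *Let $p\ge d+2$, and put*
$$\psi_n(F)=\min\Big\{1,\ \inf_{R>0}\Big(R^\alpha+\frac1{\sqrt{nJ(R)}}\Big)\Big\}.$$
*For every $F$,*
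$$\tfrac1{16}\,\psi_n(F)\le\mathcal R_n(F)\le C_d(\log n)^{\alpha/2}\,\psi_n(F).$$
*If $F(2t)\le C_0F(t)$ for all $t>0$, then $\mathcal R_n(F)\asymp\psi_n(F)$, with constants depending only on $d$ and $C_0$. Both upper bounds are attained by an estimator $\widehat f[W]$.*

**Remark 1.** Replacing $J$ by $F$ gives the usual bias–variance bound for uncompressed KNN with $k=nF(R)$. We always have $F(R)^2/2\le J(R)\le F(R)$. Hence, up to the factors in Theorem 2, *keeping one number per sample at most squares the required sample size*, for every $F$ and every $p$. Also, $J$ increases to $F$ as $d\to\infty$.

For real $m>0$ and $t\in(0,1]$, define
$$\Gamma(t)=\begin{cases}t^{d-m}&d<m,\\ \log(e/t)&d=m,\\ 1&d>m,\end{cases}\qquad r_n=\begin{cases}n^{-1/(2\alpha+2m-d)}&d<m,\\ (n/\log n)^{-1/(2\alpha+m)}&d=m,\\ n^{-1/(2\alpha+m)}&d>m.\end{cases}$$
Direct computation gives
$$\int_1^\infty\min(u,1/t)^m\,u^{-d-1}\,du\asymp\Gamma(t),\qquad n\,r_n^{2\alpha+m}\asymp\Gamma(r_n).\tag{4}$$

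**Corollary 1.** *If $p\ge d+2$, $F(1)=1$ and $F(t)\asymp t^m$ on $[0,1]$, then $\mathcal R_n(F)\asymp r_n^\alpha$. In particular, the logarithm at $d=m$ is necessary.*

The weight in Theorem 2 depends on $F$ and $\alpha$. The next estimator needs neither.

**Theorem 3.** *For the Gaussian scheme with any $d\ge1$, there is an estimator $\widehat f_{\rm ad}$, specified by $n$ and $d$ alone, with the following properties.*

*(a) For every $x$, $F$, $\alpha$ and every member of $\mathcal P(F)$,*
$$\big(\mathbb E|\widehat f_{\rm ad}(x)-f(x)|^2\big)^{1/2}\le C_{d,\alpha}\,\psi_n(F)\log n.$$

*(b) For every distribution on $\mathbb R^p\times[-1,1]$, $\mathbb E\int|\widehat f_{\rm ad}-f|^2\,d\mu\to0$.*

### 4.1 Results free from the marginal distribution

For the integrated error, a condition on the support is enough.

**Assumption 2.** The support $\mathcal X$ has diameter at most $1$. For $0<r\le R$, its intersection with any ball of radius $R$ can be partitioned into at most $C_0(R/r)^m$ Borel sets of diameter at most $r$.

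**Theorem 4.** *Suppose Assumption 2 holds, and Assumption 1 holds at every $x\in\mathcal X$. Then the Gaussian scheme satisfies*
$$\mathbb E\int|\widehat f_{r_n}-f|\,d\mu\lesssim r_n^\alpha.$$

Theorem 6 below shows that this exponent is optimal for integer $m$. When $d<m$, varying the matrix is essential.

**Proposition 1.** *Let $d<m\le p$ be integers, and let $\mu$ be uniform on $\mathbb B(0,1/2)\subset\mathbb R^m$. For every shared scheme, every estimator and every $n$, some linear $1$-Lipschitz $f$ has $\mathbb E\int|\widehat f-f|\,d\mu\ge c_m>0$.*

## 5 Analysis of Supervised Classification

Let $Y\in\{\pm1\}$. The excess error of a classifier $g$ over the Bayes rule is
$$\mathcal E(g)=\int|f|\,1\{g\ne\operatorname{sign}f\}\,d\mu .$$
Since $\mathcal E(\operatorname{sign}\widehat f)\le\int|\widehat f-f|\,d\mu$, the regression results carry over.

**Corollary 2.** *For every $d\ge1$, the classifier $\operatorname{sign}\widehat f_{\rm ad}$ is universally consistent. In the setting of Theorem 4, $\mathbb E\,\mathcal E(\operatorname{sign}\widehat f_{r_n})\lesssim r_n^\alpha$.*

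### 5.1 Comparison with previous results

| | Matrices | Covers $d<m$ | Optimal exponent for large $d$ | Lower bound depending on $d$ |
|---|---|---|---|---|
| Kabán (2015); Li and Li (2019) | shared | no | no | no |
| Reeve and Brown (2017) | shared | no | on manifolds | no |
| Zhang and Li (2023) | shared | no | yes | no |
| This paper | independent | yes | yes | yes |

Our upper bounds change both stages of the classical method: the matrices vary between samples, and some weights are negative. They hold in expectation over the data and the matrices. Our lower bounds apply to every scheme, including the classical one.

### 5.2 Refined results with a margin condition

**Assumption 3.** The support $\mathcal X$ has diameter at most $1$, and $F_x(ut)\le C_0u^mF_x(t)$ for all $x\in\mathcal X$, $t>0$ and $u\ge1$.

This is the homogeneity condition of Kpotufe (2011), imposed at all scales. Zhang and Li (2023) use a two-sided local version.

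**Assumption 4.** For some $\beta\ge0$ and all $t>0$, $\mu(0<|f|\le t)\le C_1t^\beta$.

**Theorem 5.** *Suppose Assumptions 3 and 4 hold, and Assumption 1 holds at every $x\in\mathcal X$. Then the Gaussian scheme satisfies*
$$\mathbb E\,\mathcal E(\operatorname{sign}\widehat f_{r_n})\lesssim r_n^{\alpha(1+\beta)}.$$

**Theorem 6.** *Let $m\le p$ be a positive integer, let $\alpha\beta\le m$, and let $C_0,C_1$ be large enough in terms of $m,\alpha,\beta$. For every scheme and every classifier $\widehat g$, some distribution satisfying Assumptions 1–4 on its support has*
$$\mathbb E\,\mathcal E(\widehat g)\gtrsim n^{-\frac{\alpha(1+\beta)}{2\alpha+m+(m-d)_+}}.$$
*This holds even if $\mu$ is revealed before the scheme is designed.*

Theorems 5 and 6 match up to constants when $d\ne m$, and up to a logarithmic factor when $d=m$. Taking $\beta=0$ gives the same conclusion for Theorem 4. The proofs are in Appendix B.

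## 6 Storage and Query Cost

Storing $n$ independent matrices would defeat the purpose of compression. For Theorem 4, two stored matrices suffice, by the pairwise independence construction of Joffe (1971).

Let $U,U'$ be independent and uniform on $[0,1]^{d\times p}$. With $\Phi$ the standard normal distribution function, define entrywise
$$A^{[l]}=\Phi^{-1}\big((U+lU')\bmod1\big).$$
Divide the samples into blocks of size $b$, and use $A^{[l]}$ on block $l$.

**Proposition 2.** *Theorem 4 holds for this scheme with $b=1$. If also $m\ge1$ and $\mu(\mathbb B(y,s))\le C_0s^m$ for all $y$ and $s$, it holds for every $b\le r_n^{1-m}$.*

This scheme stores $O(d(n+p))$ numbers, as a shared scheme does. Counting evaluations of $K$ and $\Phi^{-1}$ as single operations, a query takes $O(d(n+pn/b))$ operations. For $d=1<m$, one may take $n/b\asymp n^{(2\alpha+m)/(2\alpha+2m-1)}$. The query cost then lies between the $O(n+p)$ of a shared matrix and the $O(np)$ of an uncompressed scan.

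## 7 Conclusions

Learning from compressed samples does not require preserving distances or identifying neighbors. The statistical cost of compression is the variance added by false neighbors, and $J$ measures it. Independent Gaussian matrices pay the least possible cost.

Three questions remain open: the logarithm in Theorem 2 for non-doubling profiles, the logarithm in the global risk at $d=m$, and the least number of distinct matrices that attains the optimal rate.

## A Proofs for Function Regression

Lemmas 3 and 4 are proved in Section A.6. Facts 1–4 are stated in Appendix C.

### A.1 Proof of Theorem 1

We use a symmetrization of Hunt–Stein type (Lehmann and Romano, 2005). Translate so that $x=0$. Let $\Theta$ be uniform on the unit sphere of $\mathbb R^p$ and independent of $(X,Y)$. Let $\Pi$ select the first $d$ coordinates.

For $P\in\mathcal P(F)$, let $P^\circ$ be the law of $(\rho\Theta,Y)$. Its regression function is $y\mapsto\mathbb E[f(X)\mid\rho=\|y\|]$, to which we give the value $f(0)$ at $0$. Thus $P^\circ\in\mathcal P(F)$, with the same target value.

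The row space of a Gaussian matrix is uniformly distributed. So under $P$ and the Gaussian scheme, the pairs $(T_i,Y_i)$ are independent copies of $(\rho\|\Pi\Theta\|,Y)$.

Now consider any other scheme, run under $P^\circ$. Factor its $i$th matrix as $M_iO_i$, where $O_i$ has $d$ orthonormal rows. Condition on the seed, the earlier records and $Y_i$. By rotation invariance, $O_iX_i$ has the law of $TS$, where $T$ is distributed as $\rho\|\Pi\Theta\|$ given $Y=Y_i$, and $S$ is independent and uniform on the unit sphere of $\mathbb R^d$.

We can therefore simulate this scheme from the pairs $(T_i,Y_i)$, by answering its $i$th measurement with $M_iT_iS_i$ for a fresh $S_i$. Applying any estimator to the simulated records gives an estimator for the Gaussian scheme. Its risk at $P$ equals the original risk at $P^\circ$. Taking suprema proves the theorem. □

### A.2 Proof of Theorem 2 and Corollary 1

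Write $\psi=\psi_n(F)$. Since $J\le1$, we have $\psi\ge n^{-1/2}$.

**Lower bound.** Take $x=0$ and $X=\rho\Theta$, where $\rho\sim F$ and $\Theta$ is independent and uniform on the unit sphere of $\mathbb R^{d+2}\subset\mathbb R^p$. Choose $R$ with $R^\alpha=\psi/2$. The definition of $\psi$ gives $nJ(R)\le4/\psi^2$.

Let $Y\in\{\pm1\}$ have one of the two regression functions
$$f_\pm(y)=\pm\tfrac14\big(R^\alpha-\|y\|^\alpha\big)_+ .$$
Both are globally $\alpha$-Hölder, and $f_\pm(0)=\pm a$ with $a=\psi/8$.

Both laws are rotation invariant in $\mathbb R^{d+2}$. Apply the simulation of Section A.1 to the matrices restricted to this subspace. It produces the records of any scheme from the pairs $(Z_i,Y_i)$, where $Z_i=\Pi X_i$, by the same procedure under both hypotheses. By Fact 4, $Z$ has the law in Lemma 2.

Put $h=\mathbb E[f_+(X)\mid Z]$, so that $0\le h\le a\,\mathbb P(\rho\le R\mid Z)\le1/8$. The Kullback–Leibler divergence between the two samples of pairs is
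$$n\,\mathbb E\Big[h\log\frac{1+h}{1-h}\Big]\le3n\,\mathbb Eh^2\le6na^2J(R)\le\frac38 .$$
By Fact 2, the total variation distance between the records is at most $1/2$. Under one of the hypotheses, the mean absolute error is therefore at least $a/2=\psi/16$.

**Upper bound.** If $\psi\ge1/2$, the weight $W=0$ suffices. Otherwise choose $R$ with $R^\alpha+(nJ)^{-1/2}\le2\psi$, where $J=J(R)$. Then $J>1/n$. Set
$$I=\{t\in[0,R]:F(t)\ge J/2\},\qquad W=\int_I\frac{W_t}{V(t)}\,dF(t).$$
This weight is bounded, because $V\ge F\ge J/2$ on $I$.

The set $[0,R]\setminus I$ has $dF$-mass at most $J/2$, and $F/V\le1$. By (3),
$$\mathbb EW\ge e^{-2}\int_I\frac FV\,dF\ge\frac{J}{2e^2},$$
$$\mathbb EW^2\le2\int_I\int_{I\cap[0,t]}\frac{c_dV(s)}{V(s)V(t)}\,dF(s)\,dF(t)\le2c_dJ .$$
The number $\bar f=\mathbb E[WY]/\mathbb EW$ is a convex combination of the $f_t$ with $t\in I$. Lemma 3 gives
$$\big(\mathbb E|\widehat f[W]-\bar f|^2\big)^{1/2}\le C_d(nJ)^{-1/2}.$$

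On $I$ we have $G(t)\ge1/(2e^2n)$, so Lemma 4(a) gives $|\bar f-f(x)|\le CR^\alpha(\log n)^{\alpha/2}$. In the doubling case, Lemma 4(b) gives $|\bar f-f(x)|\lesssim R^\alpha$ instead. □

**Proof of Corollary 1.** The profile is doubling. By (2) and (4), $F(t)/V(t)\asymp1/\Gamma(t)$ on $(0,1]$. Since $\Gamma$ is nonincreasing, $J(R)\lesssim R^m/\Gamma(R)$ for $R\le1$. For the reverse bound, integrate over $(\varepsilon R,R]$, where the constant $\varepsilon$ is chosen so that $F(\varepsilon R)\le F(R)/2$. By (4), the two monotone terms in $\psi_n$ balance at $R\asymp r_n$. □

### A.3 Proof of Theorem 3

**The estimator.** We adapt the selection rule of Goldenshluger and Lepski (2011). Let $\ell=3\log n$ and $\mathcal T=\{2^{-j}:0\le j\le n\}$. For $t\in\mathcal T$, let $\widehat G_t,\widehat N_t,\widehat Q_t$ be the sample means of $W_t,W_tY,W_t^2$. Put
$$\widehat\Delta_t=2\sqrt{\widehat Q_t\ell/n}+6\ell/n .$$
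Call $t$ *admissible* if $\widehat G_t\ge2\widehat\Delta_t$. For admissible $t$, define
$$\widehat s_t=2\widehat\Delta_t/\widehat G_t,\qquad \widehat b_t=\max_{\text{admissible }t'\le t}\big(|\widehat f_t-\widehat f_{t'}|-\widehat s_t-\widehat s_{t'}\big)_+ .$$
Let $\tau$ minimize $\widehat b_t+\widehat s_t$, and output $\widehat f_{\rm ad}=\widehat f_\tau$. Output $0$ if no scale is admissible.

**An oracle inequality.** Put $Q_t=\mathbb EW_t^2$ and $\Delta_t=\sqrt{2Q_t\ell/n}+2\ell/n$. By Fact 1, with probability at least $1-12n^{-2}$, all three sample means are within $\Delta_t$ of their expectations for every $t\in\mathcal T$. Work on this event.

Since $\Delta_t\le Q_t/2+3\ell/n$, we have $Q_t\le2\widehat Q_t+6\ell/n$ and $\widehat Q_t\le3Q_t/2+3\ell/n$. Substitution gives $\Delta_t\le\widehat\Delta_t\le5\Delta_t$. Every admissible $t$ therefore has $G(t)\ge\widehat\Delta_t\ge1/n$ and
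$$|\widehat f_t-f_t|\le\frac{|\widehat N_t-\mathbb E\widehat N_t|+|\widehat G_t-G(t)|}{\widehat G_t}\le\widehat s_t .$$

Let $b_t$ be the maximum of $|f_{t'}-f(x)|$ over $t'\in\mathcal T$ with $t'\le t$ and $G(t')\ge1/n$, or $0$ if there is none. For admissible $t$, we have $\widehat b_t\le2b_t$ and
$$|\widehat f_\tau-\widehat f_t|\le\widehat b_\tau+\widehat s_\tau+\widehat b_t+\widehat s_t\le2(\widehat b_t+\widehat s_t).$$
Hence $|\widehat f_{\rm ad}-f(x)|\le5b_t+3\widehat s_t$.

If $G(t)\ge11\Delta_t$, then $t$ is admissible and $\widehat s_t\le11\Delta_t/G(t)$. Otherwise we use that the error is at most $2$. In both cases,
$$|\widehat f_{\rm ad}-f(x)|\le5b_t+33\Delta_t/G(t)\qquad\text{for all }t\in\mathcal T.\tag{5}$$

**Part (a).** Put $k_t=nF(t)^2/V(t)$, so that $k_t\le nF(t)$. By (3), $\Delta_t/G(t)\lesssim\sqrt{\ell/k_t}+\ell/k_t$. The error is bounded, so (5) and Lemma 4(a) give
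$$|\widehat f_{\rm ad}-f(x)|\lesssim\sqrt{\log n}\,\big(t^\alpha+k_t^{-1/2}\big).\tag{6}$$

We may assume that $\psi<1/2$ and that $n$ is large in terms of $\alpha$. Take $R$ from the upper bound in Section A.2, and replace it by the smallest power of two that is at least $\max(R,n^{-1/(2\alpha)})$. Then $R\le1$, $R^\alpha\le4\psi$, and $J=J(R)\ge1/(4n\psi^2)>1/n$.

Let $L=\lceil2\log_2(2n)\rceil$ and $t_j=2^{j-L}R$ for $0\le j\le L$. These scales belong to $\mathcal T$. Since $V(2t)\le2^dV(t)$,
$$J\le F(t_0)+\frac{2^d}n\sum_{j=1}^Lk_{t_j}.$$

*Case I: $F(t_0)\le J/2$.* Some $j$ has $k_{t_j}\gtrsim nJ/L$.

*Case II: $F(t_0)>J/2$.* Now $V(t_0)>1/(2n)$ and $V\le1$, so some $j\geq1$ has $V(t_j)\le\sqrt2\,V(t_{j-1})$. The definition of $V$ gives $V(t_{j-1})\le F(t_j)+2^{-d}V(t_j)$. Together these imply $F(t_j)\ge V(t_j)/5$, and so $k_{t_j}\ge nJ/10$.

In either case, (6) at $t_j$ bounds the error by a constant times $\psi\log n$. The exceptional event adds $O(1/n)$ to the root mean squared error, which is $O(\psi)$.

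**Part (b).** Fix $x\in\mathcal X$ at which Fact 3 holds. Writing $\kappa(\rho/t)=\int_{\rho/t}^\infty(-\kappa'(a))\,da$ expresses $f_t$ as a convex combination of averages of $f$ over balls centered at $x$. The balls of radius greater than $\varepsilon$ have total weight at most
$$\frac{\kappa(\varepsilon/t)}{G(t)}\le\frac{e^{-\varepsilon^2/(2t^2)}}{F(\varepsilon/4)\,e^{-\varepsilon^2/(8t^2)}},$$
which tends to $0$ as $t\to0$. Hence $f_t\to f(x)$.

Inequality (5) used no smoothness. In it, fix $t$ and let $n\to\infty$, then let $t\to0$. This gives $\mathbb E|\widehat f_{\rm ad}(x)-f(x)|^2\to0$ for $\mu$-almost every $x$. Dominated convergence completes the proof. □

### A.4 Proof of Theorem 4

Write $r=r_n$. By (3) and Lemmas 3 and 4(b), every $x\in\mathcal X$ satisfies
$$\mathbb E|\widehat f_r(x)-f(x)|\lesssim r^\alpha\sum_{j\ge0}2^je^{-4^j/8}\frac{F_x(2^jr)}{F_x(r)}+\frac1{\sqrt n}\sqrt{\frac{V_x(r)}{F_x(r)}}\sqrt{\frac1{F_x(r)}}.\tag{7}$$

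We use a standard covering argument (Györfi et al., 2002). A set $E$ of diameter at most $r$ has $\int_E\mu(dx)/F_x(r)\le1$. Assumption 2 and Fubini's theorem therefore give, for $u\ge1$,
$$\int\frac{F_x(ur)}{F_x(r)}\,\mu(dx)=\int\mu(dy)\int_{\mathbb B(y,ur)}\frac{\mu(dx)}{F_x(r)}\le C_0\min(u,1/r)^m .$$
So the first term in (7) integrates to $O(r^\alpha)$.

Taking $u=1/r$ gives $\int F_x(r)^{-1}\mu(dx)\le C_0r^{-m}$. By (2) and (4), $\int V_x(r)/F_x(r)\,\mu(dx)\lesssim\Gamma(r)$. The Cauchy–Schwarz inequality bounds the integral of the second term by a constant times $\sqrt{\Gamma(r)/(nr^m)}\asymp r^\alpha$. □

### A.5 Proofs of the Propositions

**Proposition 1.** Let $Y\in\{\pm1\}$ and $f_\theta(y)=\langle\theta,y\rangle$, with $\theta$ uniform on the unit sphere of $\mathbb R^m$. Condition on the shared matrix. Let $\Pi$ project onto the row space of its restriction to $\mathbb R^m$.

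By symmetry, $\mathbb E[Y\mid AX]=\langle\Pi\theta,X\rangle$. So $\theta$ and its reflection $2\Pi\theta-\theta$, which is also uniform, give the same law of records. By the triangle inequality, the average error is at least $\mathbb E|\langle\theta-\Pi\theta,X\rangle|$. This is at least some $c_m>0$, because $\Pi$ has rank at most $m-1$. □

**Proposition 2.** For $l\ne l'$, the map $(u,u')\mapsto(u+lu',u+l'u')$ preserves the uniform measure on the two-dimensional torus. So the $A^{[l]}$ are pairwise independent Gaussian matrices, and summands from different blocks are uncorrelated.

The proof of Theorem 4 uses independence only to bound the variances of the two sample means in (8). Their summands are $W_r\zeta$, with $\zeta=1$ or $\zeta=Y-f_r$. This proves the case $b=1$.

Under the additional assumption, the part of $\mathcal X$ within distance $s\le1$ of a line is covered by $O(1/s)$ balls of radius $2s$. Its mass is therefore $O(s^{m-1})$, and this bound is trivial for $s>1$. Consequently,
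$$\mathbb E\,e^{-\operatorname{dist}(X',\Lambda)^2/(2r^2)}\lesssim r^{m-1}$$
for every line $\Lambda$ and $X'\sim\mu$.

For two samples in one block, condition on their covariates and labels, and apply Lemma 1(b). Since $|\zeta|\le2$, the covariance of their summands is at most a constant times $V(r)r^{m-1}$. Each sample mean thus has variance $\lesssim V(r)(1+br^{m-1})/n$, so (7) still holds. □

### A.6 Supporting Lemmas

**Lemma 3.** *Let $W$ be a bounded weight with $G=\mathbb EW>0$ and $\bar f=\mathbb E[WY]/G\in[-1,1]$. Let $\widehat G$ and $\Xi$ be the sample means of $W$ and $W(Y-\bar f)$. Then*
$$|\widehat f[W]-\bar f|\le\frac{2|\Xi|+4|\widehat G-G|}G.\tag{8}$$
*Under the Gaussian scheme, $\big(\mathbb E|\widehat f[W]-\bar f|^2\big)^{1/2}\le8\sqrt{\mathbb EW^2/n}\,/G$.*

*Proof.* If $\widehat G\ge G/2$, the error is at most $|\Xi|/\widehat G\le2|\Xi|/G$. Otherwise it is at most $2\le4|\widehat G-G|/G$. This proves (8). The second claim follows from $\mathbb E\Xi=0$ and $|Y-\bar f|\le2$. □

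**Lemma 4.** *Under Assumption 1 at $x$, for $t>0$:*

*(a) $|f_t-f(x)|\le t^\alpha\big(2\log(1/G(t))\big)^{\alpha/2}$.*

*(b) If $F(t)>0$, then $|f_t-f(x)|\le Ct^\alpha\sum_{j\ge0}2^je^{-4^j/8}F(2^jt)/F(t)$, with $C$ absolute.*

*Proof.* Let $\widetilde{\mathbb E}$ denote expectation under the density $\kappa(\rho/t)/G(t)$. Then $|f_t-f(x)|\le\widetilde{\mathbb E}\rho^\alpha$.

By Lemma 1(a), $\widetilde{\mathbb E}e^{\rho^2/(2t^2)}\le1/G(t)$. Jensen's inequality gives $\widetilde{\mathbb E}\rho^2\le2t^2\log(1/G(t))$, and a second application gives (a).

For (b), split into $\rho\le t$ and $2^{j-1}t<\rho\le2^jt$ for $j\geq1$. On the $j$th piece, $\kappa(\rho/t)\le e^{-4^j/8}$. Finally use $G(t)\ge e^{-2}F(t)$. □

## B Proofs for Supervised Classification

### B.1 Proof of Theorem 5

Fix $x\in\mathcal X$ and write $r=r_n$. Assumption 3 gives
$$F(r)\ge r^m/C_0,\qquad F(ur)\le C_0\min(u,1/r)^mF(r)\quad(u\geq1).$$
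Lemma 4(b) then gives $|f_r-f(x)|\le Cr^\alpha$. By (2) and (4), $k=nF(r)^2/V(r)\gtrsim r^{-2\alpha}$.

Apply Fact 1 to the two sample means in (8), using (3) and $k\le nF(r)$. With probability at least $1-4e^{-\ell}$,
$$|\widehat f_r-f_r|\lesssim\sqrt{\ell/k}+\ell/k .$$
Hence $\mathbb P(|\widehat f_r-f_r|>\varepsilon)\le4\exp(-c\varepsilon^2/r^{2\alpha})$ for $0<\varepsilon\le1$.

If $|f(x)|>2Cr^\alpha$, a wrong sign requires $|\widehat f_r-f_r|>|f(x)|/2$. So at every $x$, the probability of a wrong sign is at most a constant times $\exp(-c'f(x)^2/r^{2\alpha})$.

Split the support into $\{|f|\le r^\alpha\}$ and the sets $\{2^{j-1}r^\alpha<|f|\le2^jr^\alpha\}$. Assumption 4 gives
$$\mathbb E\,\mathcal E\lesssim r^{\alpha(1+\beta)}\Big(1+\sum_{j\ge1}2^{j(1+\beta)}e^{-c'4^{j-1}}\Big)\lesssim r^{\alpha(1+\beta)}.\qquad\square$$

### B.2 Proof of Theorem 6

We use a hypercube of the type in Audibert and Tsybakov (2007), surrounded by a shell that masks it in every projection.

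**Construction.** Work in $\mathbb R^m\subset\mathbb R^p$. We build an example of diameter $16$ and Hölder constant $1/16$. Shrinking it by the factor $16$ then gives the required normalization.

Let $0<r\le1$ and $h=r^{\alpha\beta/m}\in[r,1]$. Let $\{z_j\}$ be a maximal $4r$-separated subset of $\mathbb B(0,h)$, and put $B_j=\mathbb B(z_j,r)$. Take $\mu$ uniform on
$$S=\bigcup_jB_j\ \cup\ \{4h\le\|y\|\le8\}.$$
Then $\operatorname{vol}(S)\asymp1$, and maximality gives $\sum_j\mu(B_j)\gtrsim h^m$.

For signs $\sigma=(\sigma_j)$, set
$$g_\sigma(y)=\sum_j\sigma_j\min\{r,(2r-\|y-z_j\|)_+\}+(\|y\|-3h)_+,\qquad f_\sigma=\tfrac1{32}\operatorname{sign}(g_\sigma)|g_\sigma|^\alpha .$$

**Assumptions 1 and 2.** The summands of $g_\sigma$ are $1$-Lipschitz and are nonzero on disjoint open sets, so $g_\sigma$ is $1$-Lipschitz. Hence $f_\sigma$ has Hölder constant at most $1/16$. Also $|f_\sigma|\le1/4$ on $S$, and $f_\sigma=\sigma_jr^\alpha/32$ on $B_j$. Assumption 2 holds because $S\subset\mathbb R^m$.

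**Assumption 3.** It suffices to show that $\mu(\mathbb B(y,s))\asymp s^m$ for $y\in S$ and $s\le16$. The upper bound is immediate. Each point of the shell lies in a ball of radius $2$ contained in the shell, which gives the lower bound there. For $y\in B_j$ there are three cases.

- If $s\le20r$, use $B_j$ itself.
- If $20r<s\le20h$, the set $\mathbb B(z_j,s/2)\cap\mathbb B(0,h)$ has volume $\gtrsim s^m$ and is covered by the balls $\mathbb B(z_l,4r)$. So $\gtrsim(s/r)^m$ of these balls meet it, and the corresponding $B_l$ lie in $\mathbb B(y,s)$.
- If $s>20h$, the ball $\mathbb B(y,s)$ contains $\{4h\le\|y'\|\le s/2\}$.

**Assumption 4.** On the shell, $|f_\sigma(y)|\ge(\|y\|/4)^\alpha/32\ge r^\alpha/32$. So $\mu(|f_\sigma|\le t)=0$ for $t<r^\alpha/32$. For $r^\alpha/32\le t\le1$,
$$\mu(|f_\sigma|\le t)\lesssim h^m+t^{m/\alpha}\lesssim t^\beta .$$

**Information in one record.** We claim that for every $d\times p$ matrix $A$,
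$$\mathbb E\big[\mathbb P(X\in B_j\mid AX)^2\big]\lesssim r^{m+(m-d)_+}.\tag{9}$$
If $d\ge m$, the left side is at most $\mu(B_j)\lesssim r^m$.

If $d<m$, then $AX$ is a function of the orthogonal projection of $X$ onto some $d$-dimensional subspace of $\mathbb R^m$. By Jensen's inequality, we may condition on this projection instead. Let $q$ be its density, and let $q_j$ be the contribution of $B_j$. The fiber over any $z$ with $\|z\|\le2$ meets $\{4\le\|y\|\le8\}$ in $(m-d)$-volume $\gtrsim1$, so $q(z)\gtrsim1$ there. The function $q_j$ is supported in that region, with $q_j\lesssim r^{m-d}$ and $\int q_j\lesssim r^m$. Thus $\int q_j^2/q\lesssim r^{2m-d}$, which proves (9).

**Conclusion.** Let $\sigma,\sigma'$ differ only at $j$. Given the seed and the earlier records, the next record is determined by $(Y,A_YX)$ for two fixed matrices $A_{+1},A_{-1}$. On $\{Y=y\}$, its density with respect to the law of $A_yX$ is
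$$\tfrac12\big(1+y\,\mathbb E[f_\sigma(X)\mid A_yX]\big)\ge\tfrac38 .$$
On $S$, we have $|f_\sigma-f_{\sigma'}|=(r^\alpha/16)1_{B_j}$. By (9), the conditional $\chi^2$-divergence, and hence the conditional Kullback–Leibler divergence, is $\lesssim r^{2\alpha+m+(m-d)_+}$.

Choose $r=c\,n^{-1/(2\alpha+m+(m-d)_+)}$ with $c$ small. The chain rule and Fact 2 then bound the total variation distance between the full records by $1/2$. For uniformly random $\sigma$, every classifier mislabels each point of $B_j$ with probability at least $1/4$. Its average excess error is therefore at least
$$\frac{r^\alpha}{128}\sum_j\mu(B_j)\gtrsim r^\alpha h^m=r^{\alpha(1+\beta)}.$$
The marginal $\mu$ does not depend on $\sigma$ or on the scheme. □

## C Useful Facts

**Fact 1 (Bernstein; Boucheron et al., 2013, Chapter 2).** Let $\xi_1,\dots,\xi_n$ be i.i.d. with $|\xi_1|\le M$ and $\mathbb E\xi_1^2\le v$. With probability at least $1-2e^{-\ell}$, their mean is within $\sqrt{2v\ell/n}+2M\ell/n$ of $\mathbb E\xi_1$.

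**Fact 2 (Pinsker and Le Cam; Tsybakov, 2009, Chapter 2).** We have $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Every test between two laws has average error probability at least $(1-\mathrm{TV})/2$. If a parameter equals $a$ under one law and $-a$ under the other, every estimator has average absolute error at least $a(1-\mathrm{TV})$.

**Fact 3 (Besicovitch; Mattila, 1995, Chapter 2).** Let $\mu$ be a Borel probability measure on $\mathbb R^p$ and let $f$ be integrable. For $\mu$-almost every $x$, the $\mu$-average of $f$ over $\mathbb B(x,s)$ tends to $f(x)$ as $s\to0$.

**Fact 4 (Archimedes).** For $q>d$, the first $d$ coordinates of a uniform point on the unit sphere of $\mathbb R^q$ have density proportional to $(1-\|z\|^2)^{(q-d-2)/2}$ on the unit ball. For $q=d+2$ they are uniform on that ball.
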